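# Fischer–Burmeister Smoothing Can Trap Descent Methods in Large-Sample Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li and Zhang select the parameter $C$ of a support vector classifier by smoothing a cross-validation MPEC with one Fischer–Burmeister parameter $\epsilon$, which they reduce geometrically. We study this scheme for $N$ independent data points, with the dimension and the number of folds fixed. The signed features have nonzero mean and a continuous, compactly supported density that is positive at the origin. Consider any fixed range of $NC$ over which the population classifier changes direction. If $N\epsilon^2\to0$, the subproblem has $\Omega(N)$ strict local minimizers in that range, with probability tending to one. Under two further sign conditions, a warm-started method that only descends on the current subproblem needs $\Omega(N)$ outer iterations to move down across the range. In a planar example, the cross-validation error it returns is close to one, although the optimum is close to zero. Rescaling the lower-level constraints removes the spurious stationary points for small $\epsilon$ down to order $\sqrt{\log N/N}$, and this order is sharp. The iteration bound concerns descent solvers and does not cover the uphill steps that a damped Newton solver may take.

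## 1 Introduction

Bilevel optimization turns hyperparameter selection into a single continuous problem. It is meant to pay off on large data sets, where repeated training is costly, so it matters what a bilevel method returns when the sample is large. We study this for the parameter $C$ of $L_1$-loss support vector classification (SVC).

Bennett et al. [2] and Kunapuli et al. [10] wrote cross-validation for support vector machines as a mathematical program with equilibrium constraints (MPEC). Li, Li and Zemkoho [11] analyzed the MPEC for SVC and solved it by relaxation. Wang, Li and Zhang [17] use the smoothing approach to MPECs [5]. They replace every complementarity condition by a Fischer–Burmeister equation with the same parameter $\epsilon$, reduce $\epsilon$ geometrically, and solve the subproblems by a damped Newton method. They prove C-stationarity of accumulation points under MPEC-LICQ. Under a second-order assumption, they also obtain strict local minimality and quadratic convergence for the subproblems.

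Several results show that tuning can be difficult. Gärtner, Jaggi and Maria [6] construct exponentially long SVM regularization paths, Stephenson et al. [15] exhibit multimodal cross-validation losses for ridge regression, and Sharma [14] proves that tuning the Lasso is NP-hard. For random data, Mei, Bai and Montanari [13] show that smooth empirical risks inherit the landscape of the population risk. Wang, Díaz and Jiang [16] show that this can fail near saddle points for nonsmooth losses. Smoothing of the counting loss goes back to Horowitz [9], and the number of modes of a kernel density estimator is studied in [7, 12].

Two gaps remain. (i) The difficult tuning instances are particular data sets, so they leave open what happens on a large sample from a fixed distribution. (ii) The statistical results concern one level of smoothing and independent summands. In the MPEC, one parameter smooths two levels, and each validation point is a training point in the other folds.

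One might hope that starting from a large $\epsilon$ leads to a good $C$, as in graduated optimization [8]. We show that the two levels work against each other. The counting loss is smoothed at scale $\epsilon^2$, and averaging out the validation noise requires $N\epsilon^2\gtrsim\log N$. The hinge loss is smoothed at scale $N\epsilon^2$, which vanishes only if $N\epsilon^2\to0$.

Our contributions are as follows. They hold with probability tending to one, for fixed dimension and number of folds, under the density condition in Assumption 2.3.

- Firstly, when $N\epsilon^2\to0$, the subproblem has $\Omega(N)$ strict local minimizers wherever the population classifier changes direction (Theorem 3.2 and Corollary 3.3).
- Secondly, under the sign conditions in Assumption 4.1, descent solvers need $\Omega(N)$ outer iterations to move down across any such range (Theorem 4.5). The resulting loss in cross-validation error can be arbitrarily close to one (Theorem 6.1).
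- Finally, after a rescaling of the lower level, stationary points away from the critical points of the population risk disappear for small $\epsilon$ above a threshold of exact order $\sqrt{\log N/N}$ (Section 5).

The first result does not depend on the solver. The second does: the Newton method in [17] decreases the KKT residual and need not decrease the objective, and we make no claim about its trajectory.

Section 2 reduces the subproblem to one variable. Section 3 counts its local minimizers, Section 4 proves the iteration bound, and Section 5 treats the rescaling. Section 6 gives the example, and Section 7 concludes.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $Q[g]=\int g\,dQ$. A prime on $w$ or $f$ denotes the derivative in the variable $c$ defined below. The letters $k$ and $K$ denote small and large positive constants that may change from line to line. They never depend on $N$ or on the smoothing parameters within their stated ranges. We put $\Delta=N^{-1/5}$ and $e_N=N^{-1/2}\log N$. The concentration inequalities we use are in [3].

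## 2 The Smoothed MPEC with Random Data

Fix $n\ge2$ and $T\ge2$. Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i\in[N]$, and put $a_i=y_ix_i$. The indices are split in advance into folds $\mathcal N_1,\dots,\mathcal N_T$ of size $m_1$, and $m_2=N-m_1$. For $C>0$, fold $t$ trains
$$w^t=\arg\min_w\ \tfrac12\|w\|^2+C\sum_{j\notin\mathcal N_t}(1-a_j^\top w)_+ .$$
We use the variable $c=m_2C$. The cross-validation error $\mathrm{CV}(c)$ is the fraction of all $N$ points for which $a_i^\top w^t<0$, where $i\in\mathcal N_t$.

The MPEC in [11, 17] minimizes $N^{-1}\sum_i\zeta_i$ subject to
$$
\begin{aligned}
&0\le\zeta_i\perp a_i^\top w^t+z_i\ge0,&&0\le z_i\perp1-\zeta_i\ge0,&&i\in\mathcal N_t,\\
&0\le\alpha^t_j\perp a_j^\top w^t-1+\xi_j^t\ge0,&&0\le\xi_j^t\perp C-\alpha_j^t\ge0,&&j\notin\mathcal N_t,
\end{aligned}\tag{2.1}
$$
where $w^t=\sum_j\alpha_j^ta_j$ and $t\in[T]$. Fischer–Burmeister smoothing replaces $0\le G\perp H\ge0$ by $G,H>0$ and $GH=\epsilon^2/2$.

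More generally, we prescribe the product $\mu>0$ in the first row of (2.1) and $\tau/m_2>0$ in the second. The subproblem $(\mathrm{NLP}_\epsilon)$ of [17] is the case
$$\mu=\epsilon^2/2,\qquad\tau=m_2\mu.\tag{2.2}$$

Let $\sigma(s)=2/(2+s+\sqrt{s^2+4})$. This is the inverse of $\zeta\mapsto1/\zeta-1/(1-\zeta)$ on $(0,1)$, and
$$\sigma(-s)=1-\sigma(s),\qquad\sigma(s)\le\frac1s\ \ (s>0),\qquad-\sigma'(s)=\frac1{s^2+4+2\sqrt{s^2+4}}.\tag{2.3}$$
Thus $|\sigma'|$ is an even probability density, $|s\sigma'(s)|\le1/4$, and $\sigma(s)=1/2-s/8+O(s^3)$.

Let $Q$ be a probability measure on the ball $\|a\|\le R$. For $\tau>0$, the map
$$w\mapsto w-c\,Q\big[a\,\sigma\big(c(a^\top w-1)/\tau\big)\big]\tag{2.4}$$
is the gradient of a $1$-strongly convex function. Its unique zero $w_Q(c,\tau)$ is analytic in $(c,\tau)$ by the implicit function theorem. Let $w_Q(c,0)$ minimize $\frac12\|w\|^2+cQ[(1-a^\top w)_+]$. We write $P_t$ and $V_t$ for the empirical measures of the training and validation points of fold $t$, and $w_t=w_{P_t}$.

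**Proposition 2.1.** *The smoothed feasible set is an analytic curve parametrized by $c>0$. On this curve the objective is*
$$f_{\mu,\tau}(c)=\frac1T\sum_{t=1}^TV_t\big[\sigma(a^\top w_t(c,\tau)/\mu)\big].$$

*Proof.* Eliminating $z_i$ gives $\zeta_i=\sigma(a_i^\top w^t/\mu)$. Eliminating $\xi_j^t$ gives $\alpha_j^t=C\sigma(c(a_j^\top w^t-1)/\tau)$, so $w^t$ is the zero of (2.4) for $Q=P_t$. Conversely, these formulas and the product equations define a feasible point for each $c>0$. ∎

Hence KKT points satisfy $f'_{\mu,\tau}(c)=0$, and strict local minimizers of $f_{\mu,\tau}$ are strict local minimizers of the subproblem. Under (2.2) we write $f_\epsilon$ for $f_{\mu,\tau}$.

**Lemma 2.2.** *Let $\tau>0$, $w=w_Q(c,\tau)$ and $s=c(a^\top w-1)/\tau$.*

*(i) For every $u$, the distance $\|u-w\|$ is at most the norm of (2.4) at $u$.*

*(ii) $\|w\|\le cR$ and $\|w-w_Q(c,0)\|\le\sqrt\tau$.*

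*(iii) $\|w'\|\le2R$, and*
$$\Big(I+\frac{c^2}\tau Q[|\sigma'(s)|aa^\top]\Big)w'=\frac wc+Q[a\,s\sigma'(s)].\tag{2.5}$$

*(iv) For $c\le M$ and $\tau\ge1$, with constants depending only on $M$ and $R$,*
$$\frac wc=\frac{Q[a]}2+O(\tau^{-1}),\qquad w'=\frac wc+\frac c{8\tau}\big(Q[a]-cQ[aa^\top]Q[a]\big)+O(\tau^{-2}).$$

*Proof.* Part (i) follows from strong convexity, and $\|w\|\le cR$ follows from (2.4).

Write $w_0=w_Q(c,0)=cQ[a\beta]$, $x=a^\top w-1$ and $x_0=a^\top w_0-1$. Here $\beta\in[0,1]$ equals $1$ if $x_0<0$ and $0$ if $x_0>0$. Then $(\sigma(s)-\beta)x_0\ge0$ and $(\sigma(s)-\beta)x\le|x|\sigma(|s|)\le\tau/c$. Therefore
$$\|w-w_0\|^2=cQ[(\sigma(s)-\beta)(x-x_0)]\le\tau.$$

Differentiation gives (2.5). Its matrix dominates $I$, so $\|w'\|\le R+R/4$. For (iv), insert $s=O(1/\tau)$ and $\sigma'(s)=-1/8+O(\tau^{-2})$ into (2.4) and (2.5). ∎

The following assumption holds for the rest of the paper.

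**Assumption 2.3.** The $a_i$ are independent with a common law $P$. This law has a continuous density $p$ supported in $\|a\|\le R$, with $p(0)>0$ and $\bar a:=P[a]\ne0$.

Put $S=P[aa^\top]$ and $w(c,\tau)=w_P(c,\tau)$. The risk of a classifier and the angular speed of the population path are
$$\mathcal R(w)=P(a^\top w<0),\qquad\omega(c,\tau)=\Big\|\frac\partial{\partial c}\frac{w(c,\tau)}{\|w(c,\tau)\|}\Big\|.$$

**Lemma 2.4.** *(i) Let $g$ be continuous, $\theta\in\{0,1\}$ and $s=(a^\top u-\theta)/h$. Uniformly for $u$ in compact subsets of $\mathbb R^n\setminus\{0\}$, we have $P[|\sigma'(s)|]\le Kh$, $P[|s\sigma'(s)|]\le Kh\log(2+1/h)$, and*
$$\lim_{h\downarrow0}\frac1hP[g|\sigma'(s)|]=\frac1{\|u\|}\int_{a^\top u=\theta}gp .$$
*In particular, $\mathcal R$ is $C^1$ away from $0$, with $\nabla\mathcal R(u)=-\|u\|^{-1}\int_{a^\top u=0}a\,p$.*

*(ii) On $(0,\infty)\times[0,\infty)$, $w$ is nonzero and $w,w',\omega$ are continuous.*

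*(iii) Fix $M$. For large $N$ and each $\tau\ge0$, with probability at least $1-N^{-2}$,*
$$\max_t\sup_{c\le M}\|w_t(c,\tau)-w(c,\tau)\|\le e_N.$$

*(iv) If $S\bar a$ is not parallel to $\bar a$, then for each $\tau>0$ the zeros of $\omega(\cdot,\tau)$ are isolated.*

*Proof.* (i) The function $(u,x)\mapsto\|u\|^{-1}\int_{a^\top u=x}gp$ is continuous, and has bounded support in $x$ locally uniformly in $u$. Integrating it against the kernels and using (2.3) gives the three claims. Moreover, $P[\sigma(a^\top u/h)]\to\mathcal R(u)$, and the gradients converge locally uniformly.

(ii) The equality $w=0$ would force $\bar a=0$. By (i) with $h=\tau/c$ and Lemma 2.2(ii), the coefficients in (2.5) converge locally uniformly as $\tau\downarrow0$. Hence so does $w'$, and at $\tau=0$,
$$\Big(I+\frac c{\|w\|}\int_{a^\top w=1}aa^\top p\Big)w'=\frac wc.\tag{2.6}$$

(iii) For $\tau>0$, Lemma 2.2(i) bounds the error at a given $c$ by $c\|(P_t-P)[g]\|$, where $g$ is deterministic and $\|g\|\le R$. By Hoeffding's inequality, this exceeds $e_N/2$ with probability at most $K\exp(-k\log^2N)$. Apply this on a grid of mesh $1/N$ and use Lemma 2.2(iii). For $\tau=0$, compare with $\tau=N^{-2}$.

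(iv) Let $\Pi$ be the projection onto $\bar a^\perp$. As $c\downarrow0$, expanding (2.4) gives $w/c\to\bar a/2$ and
$$\Pi w/c=-\frac{c^2}{16\tau}\Pi S\bar a+O(c^3).$$
So the direction of $w$ is not constant, and the analytic function $\omega(\cdot,\tau)^2$ is not identically zero. ∎

## 3 Local Minimizers of the Subproblem

In this section we show that validation noise creates local minimizers wherever the classifier turns, whatever the slope of the risk.

**Definition 3.1.** A *well* of $f$ is a triple $c^-<c^*<c^+$ whose *depth* $\min\{f(c^-),f(c^+)\}-f(c^*)$ is positive. Wells are *disjoint* if their open intervals $(c^-,c^+)$ are disjoint.

Since $f_{\mu,\tau}$ is analytic, each of its wells contains a strict local minimizer.

The difficulty in counting wells is the dependence between folds. Replacing one point can move the other folds' classifiers by order $1/N$, which is the width of a well. We therefore reveal the points near the decision boundary only up to a small rounding error. This fixes all classifiers up to $o(1/N)$ and leaves enough randomness to produce wells.

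**Theorem 3.2.** *Let Assumption 2.3 hold, and let $\mathcal K\subset(0,\infty)\times[0,\infty)$ be a compact set on which $\omega>0$. There are $k_0,K_0>0$ such that the following holds for large $N$. Let $(c_0,\tau)\in\mathcal K$ with $\tau>0$, and let $0<\mu\le k_0\log N/N$. With probability at least $1-N^{-1/4}$, the function $f_{\mu,\tau}$ has at least*
$$N^{4/5}\exp\big(-K_0(1+N\mu)\big)$$
*disjoint wells of depth greater than $1/N$ in $[c_0,c_0+\Delta]$.*

*If also $\mu\le N^{-4}$ and $\tau\le N^{-3}$, these triples can be chosen to be wells of $f_{\mu',\tau'}$ for all $0<\mu'\le\mu$ and $0<\tau'\le\tau$.*

*Proof.* Put $J=[c_0,c_0+\Delta]$, $\lambda=\mu+1/N$ and $\Lambda=N\lambda$. We assume $k_0\le1$ and omit the argument $\tau$. Let $M$ bound all values of $c$ that occur. By Lemma 2.4(ii), for large $N$,
$$\|w(c)\|\ge k,\qquad\sin\angle(w(c),w(\tilde c))\ge k|c-\tilde c|\qquad(c,\tilde c\in J).\tag{3.1}$$

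*Step 1: rounding.* Choose $r>0$ such that $p\ge p(0)/2$ on $\|a\|\le2r$ and $2rMR\le1/2$. Partition $\mathbb R^n$ into cubes of side $\delta=N^{-9/10}$. Let $Z$ be the union of the cubes that meet
$$\{a:\|a\|\le r,\ |a^\top w(c_0)|\le3Rr\Delta\}.$$
Then $Z$ lies in the ball of radius $2r$, and $P(Z)\le K\Delta$.

Let $\tilde a_i$ be the center of the cube containing $a_i$ if $a_i\in Z$, and let $\tilde a_i=a_i$ otherwise. Let $\mathcal G$ be the $\sigma$-field generated by all $\tilde a_i$. Given $\mathcal G$, the $a_i$ are independent. Let $u_t(c)$ be the smoothed classifier trained on the rounded training points of fold $t$. It is $\mathcal G$-measurable and independent of the validation points of fold $t$.

If $\|u\|\le MR$ and $\|a\|\le2r$, then $s=c(a^\top u-1)/\tau$ satisfies
$$\frac c\tau|\sigma'(s)|=\frac{|s\sigma'(s)|}{|a^\top u-1|}\le\frac12.$$
So $a\mapsto a\sigma(s)$ is $K$-Lipschitz on that ball, uniformly in $\tau$. If at most $K\Delta N$ training points lie in $Z$, Lemma 2.2(i) gives
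$$\sup_J\|u_t-w_t\|\le K\delta\Delta=KN^{-11/10}.\tag{3.2}$$
Let $\mathcal E_t$ be the event that this count bound holds and $\sup_J\|u_t-w\|\le2e_N$. It depends only on the rounded training points of fold $t$. By Chernoff's bound and Lemma 2.4(iii), it fails with probability at most $2N^{-2}$. We work on $\mathcal E=\bigcap_t\mathcal E_t$.

*Step 2: candidate wells.* For a constant $A$, let $c_j=c_0+jA\lambda$ for $0\le j\le L:=\lfloor\Delta/(A\lambda)\rfloor$. The angles $\angle(u_1(c_j),u_1(c_{j+1}))$ are at most $KA\lambda$ by Lemma 2.2(iii). By (3.1), their sum is at least $kLA\lambda-Ke_N$. Since $e_N=o(\Delta)$, the set $\mathcal J$ of indices whose angle is at least $kA\lambda$ has at least $kL$ elements. These constants do not depend on $A$.

For $j\in\mathcal J$, put $c_j^-=c_j$ and $c_j^+=c_{j+1}$. Let $c_j^*$ be the first point between them at which $u_1$ makes equal angles with $u_1(c_j^-)$ and $u_1(c_j^+)$. Both angles are at least $kA\lambda/2$. Define
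$$W_j^\pm=\{a:\|a\|\le r,\ a^\top u_1(c_j^*)\ge5\lambda,\ a^\top u_1(c_j^\pm)\le-5\lambda\}.$$
This is a wedge of volume at least $kA\lambda$ with two slabs of volume at most $K\lambda$ removed. Fix $A$ so large that $P(W_j^\pm)\ge k\lambda$. From now on, constants may depend on $A$.

Each $a\in W_j^\pm$ is orthogonal to $u_1(c)$ for some $c\in J$. Hence $|a^\top w(c_0)|\le r(2R\Delta+2e_N)$, and $W_j^\pm\subset Z$. Also, $W_j^\pm$ lies in a slab of width $K\lambda$, and $p$ is bounded above and below on $Z$. Thus
$$k\lambda\le P(W_j^\pm)\le K\lambda,\qquad\Pr(a_i\in W_j^\pm\mid\mathcal G)\le K\lambda/\delta.\tag{3.3}$$

For $i\in\mathcal N_t$, put
$$g_{ij}^\pm=\sigma\Big(\frac{a_i^\top u_t(c_j^\pm)+1/N}\mu\Big)-\sigma\Big(\frac{a_i^\top u_t(c_j^*)-1/N}\mu\Big),\qquad Y_j=\min_\pm\sum_{i=1}^Ng_{ij}^\pm .$$
By (3.2) and the monotonicity of $\sigma$, if $Y_j>1$ then $(c_j^-,c_j^*,c_j^+)$ is a well of depth greater than $1/N$.

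*Step 3: the contribution of typical points.* Let
$$\psi_{tj}(a)=\frac{\lambda^2}{\lambda^2+(a^\top u_t(c_j))^2},\qquad\Psi_t=\sum_{j<L}\psi_{tj}.$$
Both numerators in $g_{ij}^\pm$ are within $K\lambda$ of $a_i^\top u_t(c_j)$. Since $0<\sigma<1$ and $|\sigma'(s)|\le s^{-2}$,
$$|g_{ij}^\pm|\le K\psi_{tj}(a_i).\tag{3.4}$$

On $\mathcal E_t$ we have $P[\psi_{tj}]\le K\lambda$. The joint density of $a^\top u_t(c_j)$ and $a^\top u_t(c_{j'})$ is at most $K$ divided by the sine of the angle between the two vectors. So (3.1) gives $P[\psi_{tj}\psi_{tj'}]\le K\lambda/|j-j'|$ whenever $|j-j'|\ge Ke_N/\lambda$. Using the bound $K\lambda$ for the other pairs, we obtain on $\mathcal E_t$
$$P[\Psi_t]\le KL\lambda,\qquad P[\Psi_t^2]\le KL(e_N+\lambda\log N)\le KLe_N.\tag{3.5}$$

Put $\nu_j=\sum_t\sum_{i\in\mathcal N_t}\mathbb E[\psi_{tj}(a_i)\mid\mathcal G]$. Given the training points of fold $t$, the variables $\mathbb E[\Psi_t(a_i)\mid\mathcal G]$, $i\in\mathcal N_t$, are independent. They have mean $P[\Psi_t]$ and second moment at most $P[\Psi_t^2]$. Chebyshev's inequality in each fold gives $\sum_j\nu_j\le KL\Lambda$, outside an event of probability
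$$KNLe_N/(L\Lambda)^2\le Ke_N/\Delta.$$
When this bound holds, the set $\mathcal J'=\{j\in\mathcal J:\nu_j\le K_1\Lambda\}$ has at least $kL$ elements, for a suitable $K_1$.

*Step 4: the probability of one well.* Let $b=\lceil B\Lambda\rceil$, where the constant $B\ge1$ is chosen below. Fix $2b$ disjoint groups in $\mathcal N_1$, each of size $\lfloor m_1/(2b)\rfloor$. Give $b$ groups the sign $+$ and the others the sign $-$. For $j\in\mathcal J$ and a group with sign $\pm$, let $q_i=\Pr(a_i\in W_j^\pm\mid\mathcal G)$, and let $q$ be the sum of $q_i$ over the group.

Given the training points of fold $1$, the $q_i$ are independent. By (3.3), they lie in $[0,K\lambda/\delta]$, and the mean of $q$ is of order $1/B$. By Chernoff's bound, $q$ is within a factor $2$ of its mean except with probability $2\exp(-k\delta/(B\lambda))$. Since $\delta/\lambda\ge N^{1/10}/(2\log N)$, a union bound covers all $j$ and all groups. Let $\mathcal E'\in\mathcal G$ be the event that these bounds, the bound of Step 3 and $\mathcal E$ all hold. It fails with probability at most $Ke_N/\Delta$.

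Condition on $\mathcal G$, assume $\mathcal E'$, and fix $j\in\mathcal J'$. A given group has exactly one point in its wedge with probability at least $qe^{-2q}$. So all groups do so with probability at least $\exp(-K_B\Lambda)$, where $K_B$ depends on $B$.

Condition further on this event and on the $2b$ selected indices. Since $\sigma(4)\le1/4$, a selected point in $W_j^\pm$ has $g_{ij}^\pm\ge1/2$ and $g_{ij}^\mp\ge-1/4$. The selected points therefore contribute at least $b/4$ to both sums in $Y_j$.

The conditioning is a product event, and it restricts each unselected point to an event of probability at least $1/2$. By (3.4), the sum of $\max_\pm|g_{ij}^\pm|$ over the unselected points has conditional mean at most $K_2\Lambda$, with $K_2$ independent of $B$. With probability at least $1/2$, this sum is at most $2K_2\Lambda$. Taking $B=8K_2+8$ gives
$$\Pr(Y_j\ge2\mid\mathcal G)\ge\exp(-K_3\Lambda)\qquad(j\in\mathcal J').$$

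*Step 5: concentration.* The number of wells is at least
$$X=\sum_{j\in\mathcal J}\min\{1,(Y_j-1)_+\},$$
and $\mathbb E[X\mid\mathcal G]\ge kL\exp(-K_3\Lambda)$ on $\mathcal E'$. Replace $a_i$, $i\in\mathcal N_t$, by a conditionally independent copy $a_i'$. By (3.4), this changes $X$ by at most $K(\Psi_t(a_i)+\Psi_t(a_i'))$. The Efron–Stein inequality and (3.5) give
$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{Var}(X\mid\mathcal G)]\le KNLe_N.$$
By Chebyshev's inequality, $X\ge\frac12kL\exp(-K_3\Lambda)$ except with probability
$$K\Lambda\exp(2K_3\Lambda)\,e_N/\Delta\le N^{-3/10+2K_3k_0+o(1)}.$$
Choose $k_0\le1/(50K_3)$. Since $L\ge kN^{4/5}/\Lambda$, the first assertion follows.

For the second assertion, (3.2) and Lemma 2.2(ii) give $|a_i^\top(w_t(c,\tau')-u_t(c))|\le1/(2N)$. If $x'\le x-1/(2N)$, then $x\ge1/(4N)$ or $x'\le-1/(4N)$. In either case (2.3) yields $\sigma(x'/\mu')\ge\sigma(x/\mu)-4N\mu$. The symmetric inequality holds when $x'\ge x+1/(2N)$. Hence every triple with $Y_j>1$ has depth at least $(Y_j-8N^2\mu)/N>0$ for $f_{\mu',\tau'}$. ∎

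**Corollary 3.3.** *Let Assumption 2.3 hold, and let $J\subset(0,\infty)$ be a compact interval of positive length on which $\omega(\cdot,0)>0$.*

*(i) Suppose $N\epsilon^2\to0$. With probability tending to one, $f_\epsilon$ has at least $kN$ disjoint wells of depth greater than $1/N$ in $J$, and a strict local minimizer in every subinterval of length $2\Delta$. The largest number of such disjoint wells is $O(N)$ in probability.*

*(ii) Fix $c\in J$. With probability tending to one, $[c,c+\Delta]$ contains a strict local minimizer of $f_\epsilon$ for every $\epsilon\le N^{-2}$.*

*Proof.* Apply Theorem 3.2 with $\mathcal K=J\times[0,\tau_0]$ for small $\tau_0$. This gives (ii) directly, and it gives the lower bounds in (i) by a union bound over $O(N^{1/5})$ intervals.

For the upper bound, the number of wells is at most $N\int_J|f_\epsilon'|$. With probability tending to one, $\|w_t\|\ge k$ on $J$ for all $t$. Given such training points, the contribution of fold $t$ to the integral has bounded mean, by Lemmas 2.2(iii) and 2.4(i). ∎

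Thus strict local minimality in all late subproblems is compatible with every value of $c$ at which the classifier turns.

## 4 A Lower Bound for the Smoothing Method

We now ask whether the early subproblems can guide the method to a good value before the wells appear.

### 4.1 The early subproblems

By Lemma 2.2(iv), for large $\tau$ and bounded $c$ the smoothed classifier is nearly parallel to $\bar a$. We impose two sign conditions on this mean classifier.

**Assumption 4.1.** (a) For all $u$ near $\bar a$, the density $p_u$ of $a^\top u$ satisfies $p_u(x)\ge p_u(-x)$ for $x>0$. (b) $\nabla\mathcal R(\bar a)^\top S\bar a>0$.

Condition (a) says that, at each score magnitude, correct predictions are at least as frequent as wrong ones. Condition (b) says that a small step from $\bar a$ in the direction $-S\bar a$ lowers the risk. Since $\nabla\mathcal R(\bar a)\perp\bar a$, it implies the hypothesis of Lemma 2.4(iv).

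For example, suppose $P$ is elliptical with center $\bar a$, shape matrix $\Sigma$ and a nonincreasing radial profile. Then (a) holds, and near $\bar a$ the risk is a function of $\bar a^\top w/\sqrt{w^\top\Sigma w}$ with negative derivative. By the Cauchy–Schwarz inequality, (b) holds unless $\bar a$ is an eigenvector of $\Sigma$.

**Lemma 4.2.** *Let Assumptions 2.3 and 4.1 hold. For fixed $\epsilon$ and $M$, we have $f_\epsilon'<0$ on $(0,M]$ with probability tending to one.*

*Proof.* By Lemma 2.2(iv) and the law of large numbers for an equicontinuous family, $f_\epsilon'$ converges uniformly in probability to
$$-\frac1{2\mu}\int_0^\infty x\,\Big|\sigma'\Big(\frac{cx}{2\mu}\Big)\Big|\,\big(p_{\bar a}(x)-p_{\bar a}(-x)\big)\,dx .$$
This function is continuous on $[0,M]$. It is negative by (a), because $\int_0^\infty x(p_{\bar a}(x)-p_{\bar a}(-x))\,dx=\|\bar a\|^2>0$. ∎

**Lemma 4.3.** *Let Assumptions 2.3 and 4.1 hold. Fix $\bar\epsilon>0$ and a compact interval $J\subset(0,\infty)$. There is $\tau_1\ge1$ such that, for large $N$, if $\epsilon\le\bar\epsilon$, $m_2\epsilon^2/2\ge\tau_1$ and $[c_0,c_0+\Delta]\subset J$, then*
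$$\Pr\big(f_\epsilon(c_0)>f_\epsilon(c_0+\Delta)\big)\ge1-N^{-1/4}.$$

*Proof.* Fix $t$ and condition on its training points. Outside an event of probability $N^{-2}$, their first two moments are within $N^{-1/3}$ of $\bar a$ and $S$. Put $s=a^\top w_t(c,\tau)/\mu$. By Lemma 2.2(iv),
$$\frac d{dc}\sigma(s)=\frac1c\,s\sigma'(s)+\frac c{8\tau}\cdot\frac{\sigma'(s)}\mu\,a^\top v.\tag{4.1}$$
Here $v=\bar a-cS\bar a$ and $w_t=c\bar a/2$, both up to errors $O(N^{-1/3}+1/\tau)$.

For bounded $x>0$ and bounded $\mu$, (2.3) gives $(x/\mu)|\sigma'(x/\mu)|\ge k\mu x$. So for large $\tau_1$ and $N$, condition (a) yields
$$P[s\sigma'(s)]\le-k\mu\,\bar a^\top w_t\le-k\mu.$$

By Lemma 2.4(i), $P[\mu^{-1}\sigma'(s)a^\top v]$ is bounded. As $\mu\to0$ and $\tau,N\to\infty$, it tends uniformly on $J$ to
$$\nabla\mathcal R(c\bar a/2)^\top(\bar a-cS\bar a)=-2\nabla\mathcal R(\bar a)^\top S\bar a<0.$$
Choose $\mu_1$ and $\tau_1$ so that it is at most $-k$ whenever $\mu\le\mu_1$, $\tau\ge\tau_1$ and $N$ is large. If instead $\mu>\mu_1$, then $1/\tau=O(1/N)$ is negligible compared with $\mu$. In both cases the $P$-mean of (4.1) is at most $-kh$, where
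$$h=\mu+1/\tau\ge N^{-1/2}.$$
Since $\mu\ge1/N$, Lemma 2.4(i) also bounds the $P$-mean of its absolute value by $Kh\log N$.

Let $D(a)$ be the value of $\sigma(s)$ at $c_0$ minus its value at $c_0+\Delta$. Then $P[D]\ge k\Delta h$ and $P[D^2]\le P[|D|]\le K\Delta h\log N$. By Chebyshev's inequality,
$$\Pr(V_t[D]\le0)\le\frac{K\log N}{N\Delta h}\le KN^{-3/10}\log N.$$
A union bound over the folds completes the proof. ∎

### 4.2 The number of outer iterations

As in [17], let $\epsilon_l=\kappa^l\epsilon_0$ with $\kappa\in(0,1)$. Let $\mu_l$ and $\tau_l$ be the corresponding values in (2.2). To avoid a clash, we write $\tau^+$ for the constant supplied by Lemma 4.3.

**Definition 4.4.** A *descent run* is a sequence of positive numbers $c^0,c^1,\dots$ such that $f_{\epsilon_l}$ is nonincreasing along the segment from $c^l$ to $c^{l+1}$.

This describes a method that keeps $C$ when $\epsilon$ is reduced and then moves downhill on the new feasible curve. It includes gradient flow, and it allows inexact solves.

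**Theorem 4.5.** *Let Assumptions 2.3 and 4.1 hold. Fix $\kappa$, $\bar\epsilon$ and $0<c_a<c_b$, and suppose the direction of $w(c,0)$ is not constant on $[c_a,c_b]$. There is $\gamma>0$ such that, for any deterministic $\epsilon_0=\epsilon_0(N)\le\bar\epsilon$, the following holds with probability tending to one.*

*(i) No descent run has $c^l\ge c_b$ and $c^{l'}\le c_a$ with $l<l'\le\gamma N$.*

*(ii) If $\epsilon_0$ is fixed, every descent run with $f'_{\epsilon_0}(c^1)=0$ satisfies $c^l>c_a$ for $1\le l\le\gamma N$, whatever its starting point.*

*Proof.* After shrinking the interval, we may assume that $\omega>0$ on $[c_a,c_b]\times[0,\tau^-]$ for some $\tau^-\in(0,1)$. Take $\tau^+$ from Lemma 4.3 for this interval. We will find points $d_l<d_l'$ in $[c_a,c_b]$, for all $l\le\gamma N$, such that
$$f_{\epsilon_l}(d_l)>f_{\epsilon_l}(d_l'),\qquad d_{l+1}'\le d_l.\tag{4.2}$$
Then $c^l\ge d_l'$ forces $c^{l+1}>d_l\ge d_{l+1}'$, and (i) follows by induction.

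Let $\bar l=O(\log N)$ be the first index with $\mu_l\le N^{-4}$. Divide $[c_a,c_b]$ into four quarters, which we use from right to left.

1. The indices with $\tau_l>\tau^+$ receive disjoint intervals of length $\Delta$ in the first quarter, ordered from right to left. Lemma 4.3 supplies their pairs.

2. The number of indices with $\tau^-<\tau_l\le\tau^+$ is at most a constant $q$. Divide the second quarter into $q$ equal parts. By Lemma 2.4(ii), (iv) and compactness, there is $\omega_0>0$ such that, for every $\tau\in[\tau^-,\tau^+]$, the central half of each part contains a point with $\omega(c,\tau)\ge\omega_0$. Assign the parts to these indices from right to left. Apply Theorem 3.2 on the compact set $\{\omega\ge\omega_0\}\cap([c_a,c_b]\times[\tau^-,\tau^+])$, noting that $N\mu_l\le2\tau^+$. It gives a well in each assigned part, and we take $(d_l,d_l')=(c^-,c^*)$.

3. The indices $l<\bar l$ with $\tau_l\le\tau^-$ receive ordered disjoint intervals of length $\Delta$ in the third quarter. Theorem 3.2 supplies their pairs.

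4. Apply Theorem 3.2 at the index $\bar l$ to $\Theta(N^{1/5})$ disjoint intervals in the last quarter. It gives at least $kN$ disjoint wells that persist for all $l\ge\bar l$. Assign them from right to left to $\bar l,\bar l+1,\dots$.

The total failure probability is $O(N^{-1/20})$. This proves (4.2) and hence (i). For (ii), Lemma 4.2 gives $c^1>c_b$, and (i) applies. ∎

To move down across the interval, a descent run must therefore continue until $\epsilon$ is exponentially small in $N$. The next result identifies the error it returns before then.

**Corollary 4.6.** *Let Assumptions 2.3 and 4.1 hold. Suppose the hinge risk $P[(1-a^\top w)_+]$ has a unique minimizer $w_\infty$, which is not a positive multiple of $\bar a$. Fix $\epsilon_0$, $\kappa$, $C_0>0$ and a sequence $l_N=o(N)$. Consider the descent runs that start at $C=C_0$ or satisfy $f'_{\epsilon_0}(c^1)=0$. Uniformly over these runs and over $1\le l\le l_N$,*
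$$\mathrm{CV}(c^l)\to\mathcal R(w_\infty)\quad\text{in probability.}$$

*Proof.* We first show that
$$\sup_{c>0}|\mathrm{CV}(c)-\mathcal R(w(c,0))|\to0\quad\text{in probability.}\tag{4.3}$$
Half-spaces form a Glivenko–Cantelli class, so it suffices to show that the directions of $w_t(c,0)$ converge uniformly. For $c<R^{-2}$ we have $w_Q(c,0)=cQ[a]$. On compact ranges we use Lemma 2.4(iii).

As $c,N\to\infty$, the convex functions $P_t[(1-a^\top w)_+]+\|w\|^2/(2c)$ converge locally uniformly to the hinge risk. Their minimizers therefore converge to $w_\infty$, and so does $w(c,0)$. Finally, $w_\infty\ne0$ because $\bar a\ne0$. This proves (4.3).

The direction of $w(c,0)$ moves from that of $\bar a$ to that of $w_\infty$. So the set $\{c:\omega(c,0)>0\}$ is nonempty, and the direction is constant beyond its supremum if that is finite. Given $\eta>0$, we can thus choose $c_a$ below this supremum with $|\mathcal R(w(c,0))-\mathcal R(w_\infty)|\le\eta$ for all $c\ge c_a$. Now apply Theorem 4.5 with a suitable $c_b$, noting that $m_2C_0\to\infty$. ∎

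In other words, these runs return the error of the unregularized classifier, and any benefit of regularization is lost.

## 5 Rescaling the Lower Level

Suppose that $(\alpha,C)$ is replaced by $(m_2\alpha,m_2C)$ before smoothing. Equivalently, the parameter $\epsilon/\sqrt{m_2}$ is used in the second row of (2.1). This *rescaled smoothing* has $\tau=\mu=\epsilon^2/2$. The proof below is the standard argument for uniform consistency of kernel estimators; compare [4].

**Theorem 5.1.** *Let Assumption 2.3 hold. For each compact interval $J\subset(0,\infty)$ and each $\eta>0$, there are $k_*,K_*>0$ such that the following holds for large $N$. If $\mu,\tau\in[K_*\log N/N,\ k_*]$, then with probability at least $1-1/N$,*
$$\sup_{c\in J}\Big|f_{\mu,\tau}'(c)-\frac d{dc}\mathcal R(w(c,0))\Big|\le\eta.$$

*Proof.* Let $U$ be a compact neighborhood of $w(J,0)$ that excludes $0$. For $(c,u)\in J\times U$ and $s=c(a^\top u-1)/\tau$, consider the functions
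$$\tau^{-1}\sigma'(s)aa^\top,\qquad a\,s\sigma'(s),\qquad\mu^{-1}\sigma'(a^\top u/\mu)\,a.$$
Let $h=\min\{\mu,\tau\}$. Their entries are bounded by $K/h$ and, by Lemma 2.4(i), have variance at most $K/h$. They are $KN^2$-Lipschitz in $(c,u)$.

Fix $\eta'\in(0,1)$ and apply Bernstein's inequality on a net of mesh $N^{-3}$. All their $P_t$- and $V_t$-means are uniformly within $\eta'$ of their $P$-means, except with probability $KN^{3(n+1)}\exp(-k\eta'^2Nh)$. This is at most $N^{-2}$ for large $K_*$.

By Lemmas 2.2(ii) and 2.4(iii), we may also assume $\|w_t(c,\tau)-w(c,0)\|\le e_N+\sqrt\tau$ on $J$. Insert $u=w_t(c,\tau)$ and take $k_*$ small. By Lemma 2.4(i), the coefficients of (2.5) for $Q=P_t$ are within $K\eta'$ of those of (2.6). Both matrices dominate $I$, so $\|w_t'-w'(c,0)\|\le K\eta'$.

Likewise, $V_t[\mu^{-1}\sigma'(a^\top w_t/\mu)a]$ is within $K\eta'$ of $\nabla\mathcal R(w(c,0))$. The derivative $f'_{\mu,\tau}$ is the average over $t$ of the inner products of this vector with $w_t'$. Taking $\eta'$ small proves the claim. ∎

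Suppose the derivative of $\mathcal R(w(c,0))$ does not vanish on $J$. Then $\omega(\cdot,0)>0$ on $J$. With probability tending to one, the rescaled subproblem has no stationary point in $J$ if $K\log N/N\le\epsilon^2\le k$. By Theorem 3.2, it has a strict local minimizer in every subinterval of length $2\Delta$ if $\epsilon^2\le k\log N/N$. The threshold $\epsilon\asymp\sqrt{\log N/N}$ is therefore sharp up to constants. Under the original coupling (2.2), no $\epsilon$ satisfies the hypothesis of Theorem 5.1 once $N$ is large.

## 6 An Example

We now compare the two smoothings on one distribution. The starting point $c^0=c_b$ is allowed in both parts of the theorem.

**Theorem 6.1.** *For every $\eta\in(0,1/10)$, there are a law on $\mathbb R^2$ satisfying Assumptions 2.3 and 4.1 and a number $c_b>0$ with the following properties. For fixed $\kappa$ and suitable $\gamma,K>0$, with probability tending to one:*

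*(i) With the original smoothing and any fixed $\epsilon_0$, every descent run with $c^0\ge c_b$ or with stationary $c^1$ has $\mathrm{CV}(c^l)\ge1-5\eta$ for $1\le l\le\gamma N$.*

*(ii) With the rescaled smoothing, a sufficiently small fixed $\epsilon_0$, and only parameters $\epsilon_l^2\ge K\log N/N$, every descent run with $c^0\le c_b$ and stationary $c^1$ has $\mathrm{CV}(c^l)\le3\eta$ for all $l\ge1$. Such runs exist from every $c^0\le c_b$.*

*Proof.* As in lower bounds for convex surrogate losses [1], we let rare points of large norm determine the classifier.

Let $\chi$ have density $\frac3\pi(1-\|x\|)_+$, and let $F$ be the distribution function of its first coordinate. Then $F'$ is even, unimodal and positive exactly on $(-1,1)$, and $\min\{F,1-F\}\le F'<1$. Put $v_1=(0,1)$, $v_2=(6,6)$ and $v_3=(5,-2)$. For small $\rho>0$, let
$$a=\begin{cases}v_1+2\chi&\text{with probability }\eta,\\ v_2+\chi&\text{with probability }\eta,\\ \rho(v_3+\chi)&\text{with probability }1-2\eta.\end{cases}$$
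Balanced labeled data are obtained by taking an independent uniform sign $y$ and $x=ya$.

*The assumptions.* Assumption 2.3 is clear. As $\rho\to0$, $\bar a\to\eta(6,7)$. For $u$ near $\bar a$, each component projects to a symmetric unimodal density with positive center, which gives Assumption 4.1(a).

Only the first disc meets $\bar a^\perp$, since $v_j^\top(6,7)>\sqrt{85}$ for $j=2,3$. By radial symmetry, $-\nabla\mathcal R(\bar a)$ is a positive multiple of the projection of $v_1$ onto $\bar a^\perp$. In the limit $\rho\to0$, this projection points along $(-7,6)$, and $S\bar a$ equals $\eta^2(7v_1+78v_2)$ plus a multiple of $\bar a$. As $(-7,6)^\top(7v_1+78v_2)=-426$, Assumption 4.1(b) holds for small $\rho$.

*The hinge minimizer.* The hinge risk is coercive, with gradient $-P[a\mathbf 1\{a^\top w<1\}]$. If the line $a^\top w=1$ misses the open first disc, the second coordinate of this gradient is at most $-\eta+3\rho<0$. So at a minimizer the line meets that disc. Then $\|w\|>1/3$, and the Hessian $\|w\|^{-1}\int_{a^\top w=1}aa^\top p$ is positive definite. Hence $w_\infty$ is unique, and (4.3), whose proof uses only this uniqueness, applies.

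*The path.* Write $w=w(c,0)$ and $u=w/\|w\|$. By (2.6), $\|w\|$ has positive derivative. Let $\beta_j$ be the fraction of component $j$ with $a^\top w<1$. The equation $w=cP[a\mathbf 1\{a^\top w<1\}]$ and radial symmetry show that $u$ is the direction of
$$\beta_1v_1+\beta_2v_2+\rho\,\frac{1-2\eta}\eta\,\beta_3v_3.$$
Since $\beta_1\ge F(-1/2)>0$, the vector $u$ is within $O(\rho)$ of the cone spanned by $v_1$ and $v_2$. In particular, $v_2^\top u>4$.

If $\|w\|\ge1/3$, then $\beta_2=0$ and $u=v_1+O(\rho)$, so the third component is entirely misclassified. If $\|w\|\le1/3$, then $\beta_1=\beta_3=1$, and $u=u(\beta_2)$ depends only on $\beta_2$. While $0<\beta_2<1$,
$$1/\|w\|=F^{-1}(\beta_2)+v_2^\top u(\beta_2).$$
The right side has positive derivative in $\beta_2$. Thus $\beta_2$ falls from $1$ to $0$, and meanwhile $u$ turns counterclockwise with positive speed.

Put $x=-v_3^\top u$. During this turn, $x$ increases from below $-1$ to above $1$. So $F(x)$ is nondecreasing in $c$ on $(0,\infty)$, and
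$$\mathcal R(w)=\eta F(-v_1^\top u/2)+(1-2\eta)F(x).$$
Let $c_a<c_m<c_b$ be the points where $F(x)$ equals $\eta$, $1-2\eta$ and $1-\eta$. Then
$$\mathcal R(w)\le2\eta\ \text{ for }c\le c_a,\qquad\mathcal R(w)\ge1-4\eta\ \text{ for }c\ge c_m.\tag{6.1}$$
On $[c_a,c_b]$, the derivative of $x$ in the angle of $u$ is $\sqrt{29-x^2}>5$. The angular derivative of the risk is therefore at least $5(1-2\eta)\eta-\eta/2>0$. Hence $\frac d{dc}\mathcal R(w(c,0))>0$ on $[c_a,c_b]$.

*The two runs.* Part (i) follows from Theorem 4.5 on $[c_m,c_b]$, together with (4.3) and (6.1).

For (ii), Theorem 5.1 shows that all $O(\log N)$ rescaled objectives have positive derivative on $[c_a,c_b]$. A descent run from $c^0\le c_b$ with stationary $c^1$ therefore has $c^l\le c_a$ for all $l\ge1$. Now use (4.3) and (6.1). Finally,
$$f'_{\mu,\tau}(0+)=-\frac1{16\mu T}\sum_tV_t[a]^\top P_t[a]$$
is negative with probability tending to one. So moving downhill from any $c^0\le c_b$ reaches a stationary point in $(0,c_a)$. ∎

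## 7 Conclusion

For large samples from the distributions considered here, the local guarantees of [17] do not imply a small cross-validation error. Once the lower-level smoothing vanishes, strict local minimizers fill every range over which the classifier turns. Under two sign conditions, warm starts and descent do not overcome this within a sublinear number of outer iterations, and the loss can be almost the whole range of the error. Scaling the lower-level multipliers by the training size restores agreement with the slope of the population risk, down to the sharp order $\epsilon\asymp\sqrt{\log N/N}$. We have not determined whether uphill Newton steps can systematically escape the wells, or what happens when the dimension grows with $N$.
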